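\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}

\DeclareMathOperator{\cm}{cm}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cV}{c\mathcal{V}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
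\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof that rotating an orthogonally structured positive basis
yields a positive $k$-basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive $k$-basis is an inclusion-wise minimal family of vectors that still
positively spans the space after any $k-1$ deletions. Hare, Jarry-Bolduc,
Kerleau and Royer obtained such families by rotating the blocks of an
orthogonally structured positive basis, and bounded their $k$-cosine measure by
an explicit quantity. We prove their result directly from the definitions.
Minimality follows from one application of the Cauchy--Schwarz inequality, and
the formula for the bound from one barycentric identity. We also show that the
best choice of their auxiliary vectors allows each block to turn by any angle
below the arcsine of its cosine measure, and we correct an index range in their
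hypotheses.
\end{abstract}

\paragraph{2020 Mathematics Subject Classification} 15A03; 52B11; 90C56.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

A family of vectors positively spans a space when its nonnegative combinations
fill that space. The theory of such families goes back to Davis~\cite{Davis}.
They supply the polling directions of direct-search methods, whose guarantees
depend on the cosine measure of the family~\cite{KLT}.
Marcus~\cite{Marcus81,Marcus84} studied a robust variant, the positive
$k$-spanning sets, which tolerate the loss of any $k-1$ vectors. The
inclusion-wise minimal ones are the positive $k$-bases.

Hare, Jarry-Bolduc, Kerleau and Royer~\cite{HJKR} introduced a $k$-cosine
measure for these families. Their main theorem says that $k$ slightly rotated
copies of a minimal positive basis form a positive
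$k$-basis~\cite[Theorem~4.3]{HJKR}. Applied to each block of an orthogonally
structured positive basis (OSPB), a class that originates in~\cite{HJP}, it gives
a positive $k$-basis whose $k$-cosine measure is at least the cosine measure of
the OSPB~\cite[Corollary~4.1]{HJKR}. They also give a formula for the
latter~\cite[Theorem~3.2]{HJKR}.

The proofs in~\cite{HJKR}, which are the only ones we know, have three
components. Minimality is recast as positive $k$-independence, through a dual
description of positive $k$-spanning sets, and is then checked in two cases with
the triangle inequality on the sphere. The spanning property and the bound are
deduced from two theorems on the $k$-cosine measure, one of them a min--max
identity~\cite[Theorems~4.1 and~4.2]{HJKR}. The formula rests on the correctness
of a general algorithm for the cosine measure~\cite[Theorem~19]{HJ}, itself
proved by a perturbation argument on active sets.

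In this paper, we prove all three statements without these tools. We keep two
ideas of~\cite{HJKR}: fewer than $k$ deletions leave one copy intact, and the
separating vectors in the hypothesis are the witnesses of minimality. The angle
estimates are replaced by the one-line inequality~\eqref{eq:key}, and the rest of
the construction is read off the definitions. For the formula, we write down
barycentric coordinates in a polar simplex. Polarity is classical, as is the fact
that it turns direct sums into products. Its link with the cosine measure appears
in Hare and Sun~\cite[Theorems~3.2 and~3.5]{HS} and, in terms of facets, in
Forstater and Strohmer~\cite[Lemma~5.1]{FS}. Our proofs quote none of these
results, and use neither Farkas' lemma nor a separation theorem.

One hypothesis needs a correction. The sign condition
in~\cite[Lemma~4.3]{HJKR}, on which the main theorem is based, is printed for
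indices $j<i$ only. The vectors constructed there satisfy it for all $j\neq i$,
and the proof of the theorem uses it for all $j\ne i$. We adopt this reading, and
we show by an example that the theorem is false under the literal one.

Section~\ref{sec:defs} collects the definitions. Section~\ref{sec:cm} computes
the cosine measure of an OSPB. Section~\ref{sec:build} proves the main theorem,
independently of Section~\ref{sec:cm}, and then examines its hypotheses.
Section~\ref{sec:conc} concludes.

\paragraph{Notations}
The letter $\LL$ stands for a nonzero subspace of $\R^n$, the symbol $\perp$ for
an orthogonal sum, $\one$ for a vector of ones, and $[\![1,m]\!]$ for
$\{1,\dots,m\}$. Families are finite, and their elements are counted with
multiplicity. \emph{All families consist of unit vectors.} This loses nothing in
the main theorem, whose hypotheses and conclusions are unaffected by positive
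rescaling, and it is the normalization under which the formula for the cosine
measure is meant in~\cite[Algorithm~1]{HJKR}. References to~\cite{HJKR} are to
its arXiv text.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background on positive bases and cosine measures}
\label{sec:defs}

We state the definitions of~\cite{HJKR} inside a subspace $\LL$, so that a single
block and a whole OSPB can be treated together.

\subsection{Positive \texorpdfstring{$k$}{k}-bases and OSPBs}

\begin{definition}[Positive $k$-spanning set and positive $k$-basis]
A family $\D$ in $\LL$ is a \emph{positive spanning set} (PSS) of $\LL$ if every
vector of $\LL$ is a nonnegative combination of its elements. It is a
\emph{positive $k$-spanning set} (P$k$SS) of $\LL$ if deleting at most $k-1$
elements always leaves a PSS of $\LL$. A P$k$SS is a \emph{positive $k$-basis} if
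it ceases to be a P$k$SS when any one element is deleted.
\end{definition}

\begin{definition}[Minimal positive basis and OSPB]
A \emph{minimal positive basis} of $\LL$ is a PSS of $\LL$ with $\dim(\LL)+1$
elements. An \emph{OSPB} of $\LL$ is a family $\D=\D_1\cup\dots\cup\D_s$, where
$\LL=\LL_1\perp\dots\perp\LL_s$ and each \emph{block} $\D_i$ is a minimal
positive basis of $\LL_i$.
\end{definition}

\subsection{The cosine measures}

\begin{definition}[Cosine measure and $k$-cosine measure]
For a family $\D$ in $\LL$ and $1\le k\le|\D|$, let
\[
  \cm(\D)=\min_{\substack{\vu\in\LL\\ \|\vu\|=1}}\ \max_{\vd\in\D}\ \vu^\T\vd,
  \qquad
  \cm_k(\D)=\min_{\substack{\vu\in\LL\\ \|\vu\|=1}}\
  \max_{\substack{\mathcal S\subset\D\\ |\mathcal S|=k}}\
  \min_{\vd\in\mathcal S}\ \vu^\T\vd .
\]
The \emph{cosine vector set} $\cV(\D)$ consists of the vectors $\vu$ that attain
the first minimum.
\end{definition}

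Let $\B$ be a linearly independent family, listed as the columns of a matrix
$\Bm$. Then $\vw_\B=\Bm(\Bm^\T\Bm)^{-1}\one$ is the unique vector in the span of
$\B$ whose dot product with every element of $\B$ is $1$. We set
\[
  \gamma_\B=\frac{1}{\|\vw_\B\|}=\frac{1}{\sqrt{\one^\T(\Bm^\T\Bm)^{-1}\one}},
  \qquad \vu_\B=\gamma_\B\vw_\B .
\]
For a basis of $\R^n$ we have $\vu_\B=\gamma_\B\Bm^{-\T}\one$, so these are the
quantities of N\ae vdal~\cite{Naevdal} that are used in~\cite{HJ,HJKR}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computing the cosine measure of an OSPB}
\label{sec:cm}

We first prove an inequality for one block, and then sum its square over the
blocks.

\subsection{A barycentric identity}

Let $\D$ be a minimal positive basis of $\LL$. Writing $-\sum_{\vd\in\D}\vd$ as a
nonnegative combination of $\D$ and normalizing, we find weights such that
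\begin{equation}
\label{eq:relation}
  \sum_{\vd\in\D}\lambda_\vd\,\vd=\zero,\qquad
  \sum_{\vd\in\D}\lambda_\vd=1,\qquad \lambda_\vd>0 .
\end{equation}
Each $\vd$ is thus a combination of the other elements, so $\D\setminus\{\vd\}$
is a linear basis of $\LL$. Write $\vw_\vd=\vw_{\D\setminus\{\vd\}}$. The
definition of this vector and its dot product with the first relation
in~\eqref{eq:relation} give
\begin{equation}
\label{eq:table}
  \vw_\vd^\T\vd'=1\quad(\vd'\in\D\setminus\{\vd\}),\qquad
  \vw_\vd^\T\vd=1-\frac1{\lambda_\vd}.
\end{equation}

\begin{lemma}
\label{lem:bary}
Let $r=\max_{\vd\in\D}\|\vw_\vd\|$. If $\vx\in\LL$ and $t\in\R$ satisfy
$\vx^\T\vd\le t$ for all $\vd\in\D$, then $\|\vx\|\le tr$. Equality forces
$\vx=t\vw_\vd$ for some $\vd$ with $\|\vw_\vd\|=r$.
\end{lemma}
\begin{proof}
The numbers $\mu_\vd=\lambda_\vd(t-\vx^\T\vd)$ are nonnegative, and their sum is
$t$ by~\eqref{eq:relation}. We have
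\[
  \vx=\sum_{\vd\in\D}\mu_\vd\,\vw_\vd ,
\]
because by~\eqref{eq:table} the dot product of the right-hand side with any
$\vd'\in\D$ is $t-\mu_{\vd'}/\lambda_{\vd'}=\vx^\T\vd'$. Hence $\vx$ is a convex
combination of the points $t\vw_\vd$, which lie in the ball of radius $tr$ about
the origin. By strict convexity of the ball, $\vx$ can lie on its boundary only
by being one of these points.
\end{proof}

\subsection{Summing over the blocks}

\begin{theorem}
\label{thm:cm}
Let $\D=\D_1\cup\dots\cup\D_s$ be an OSPB of $\LL$. The linear bases of $\LL$
contained in $\D$ are the families $\B=\bigcup_{i}\B_i$, where
$\B_i=\D_i\setminus\{\vd_i\}$ for some $\vd_i\in\D_i$, and they satisfy
$\gamma_\B^{-2}=\sum_{i}\gamma_{\B_i}^{-2}$. Moreover,
\begin{equation}
\label{eq:cm}
  \cm(\D)=\Big(\sum_{i=1}^s\ \max_{\vd\in\D_i}
  \gamma_{\D_i\setminus\{\vd\}}^{-2}\Big)^{-1/2},
\end{equation}
and $\cV(\D)$ consists of the vectors $\vu_\B$ for which every $\vd_i$ attains
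the corresponding maximum in~\eqref{eq:cm}.
\end{theorem}
\begin{proof}
A subfamily of $\D$ is a basis of $\LL$ exactly when its part in each block is a
basis of $\LL_i$. In that case $\sum_i\vw_{\vd_i}$ has dot product $1$ with every
element of $\B$, so it equals $\vw_\B$. Pythagoras' theorem gives the formula for
$\gamma_\B^{-2}$.

Let $r_i=\max_{\vd\in\D_i}\|\vw_\vd\|$ and $r=(\sum_ir_i^2)^{1/2}$, so that the
right-hand side of~\eqref{eq:cm} is $1/r$. Take a unit vector $\vu=\sum_i\vu_i$
with $\vu_i\in\LL_i$, and let $t=\max_{\vd\in\D}\vu^\T\vd$. Lemma~\ref{lem:bary}
gives $\|\vu_i\|\le tr_i$ for all $i$, whence $1\le tr$. Equality forces
$\vu=\frac1r\sum_i\vw_{\vd_i}$ with $\|\vw_{\vd_i}\|=r_i$ for all $i$.
Conversely, every vector of this form is the unit vector $\vu_\B$ of the
corresponding basis, and has $t\le1/r$ by~\eqref{eq:table}.
\end{proof}

For $\LL=\R^n$ this is~\cite[Theorem~3.2]{HJKR}, with the cosine vector set
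described as in~\cite[Algorithm~1]{HJKR}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Building positive \texorpdfstring{$k$}{k}-bases by rotation}
\label{sec:build}

Section~\ref{subsec:main} contains the main theorem and its entire proof.
Section~\ref{subsec:hyp} is a complement on the choice of separating vectors and
rotations.

\subsection{The rotation theorem}
\label{subsec:main}

The size of the permitted rotations is governed by the following constant.

\begin{definition}[Separating vectors and threshold]
\label{def:sep}
Let $\D$ be a minimal positive basis of $\LL$. Unit vectors
$(\vv_\vd)_{\vd\in\D}$ in $\LL$ are \emph{separating} if, for every $\vd\in\D$,
\begin{equation}
\label{eq:sep}
  \vv_\vd^\T\vd>0\qquad\text{and}\qquad
  \vv_\vd^\T\vd'<0\quad\text{for all }\vd'\in\D\setminus\{\vd\}.
\end{equation}
Their \emph{threshold} is
$\rho=\max_{\vd,\vd'\in\D}\|\vd'-(\vv_\vd^\T\vd')\vv_\vd\|$.
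\end{definition}

The vector $\vp=\vd'-(\vv_\vd^\T\vd')\vv_\vd$ is the projection of $\vd'$ on
$\LL\cap\{\vv_\vd\}^\perp$, and the cosine of its angle with $\vd'$ is
$\vp^\T\vd'/\|\vp\|=\|\vp\|$ (read as $0$ if $\vp=\zero$). Thus $\rho$ is the
constant of~\cite[Lemma~4.4]{HJKR}.

\begin{theorem}
\label{thm:main}
Let $\D=\D_1\cup\dots\cup\D_s$ be an OSPB of $\LL=\LL_1\perp\dots\perp\LL_s$, and
let $\rho_i$ be the threshold of any choice of separating vectors for $\D_i$. For
each $i\in[\![1,s]\!]$, let $\Rm_i^{(1)},\dots,\Rm_i^{(k)}$ be orthogonal
$n\times n$ matrices, and consider the conditions
\begin{enumerate}[(i)]
\item $\Rm_i^{(j)}\vu=\vu$ for all $j\in[\![1,k]\!]$ and $\vu\in\LL_i^\perp$;
\item the vectors $\Rm_i^{(j)}\vd$, for $j\in[\![1,k]\!]$ and $\vd\in\D_i$, are
pairwise distinct;
\item $\vd^\T\Rm_i^{(j)}\vd>\rho_i$ for all $j\in[\![1,k]\!]$ and $\vd\in\D_i$.
\end{enumerate}
Put $\D^{(j)}=\bigcup_{i=1}^s\Rm_i^{(j)}\D_i$ and
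$\D^{(1:k)}=\bigcup_{j=1}^k\D^{(j)}$. If (i) and (iii) hold for every $i$, then
$\D^{(1:k)}$ is a positive $k$-basis of $\LL$ and
\[
  \cm_k\big(\D^{(1:k)}\big)\ge\cm(\D).
\]
If (ii) also holds for every $i$, its elements are pairwise distinct.
\end{theorem}
\begin{proof}
By (i), the matrix $\Rm_i^{(j)}$ maps $\LL_i$ onto itself, so $\D^{(j)}$ is the
image of $\D$ under a linear isometry of $\LL$. It is therefore a PSS of $\LL$
with cosine measure $\cm(\D)$. Deleting at most $k-1$ elements leaves some
$\D^{(j)}$ intact, so $\D^{(1:k)}$ is a P$k$SS. For a unit vector $\vu\in\LL$,
each $\D^{(j)}$ contains an element $\ve$ with $\vu^\T\ve\ge\cm(\D)$, and these
$k$ elements give the bound.

For minimality, fix $\vd\in\D_i$ and let $\vv=\vv_\vd$. For $\vd'\in\D_i$, put
$\ve=\Rm_i^{(j)}\vd'$ and $\vp=\vd'-(\vv^\T\vd')\vv$. By (iii) and the
Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:key}
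  (\vv^\T\vd')(\vv^\T\ve)\;=\;\ve^\T\vd'-\ve^\T\vp\;>\;\rho_i-\|\vp\|\;\ge\;0 .
\end{equation}
Hence $\vv^\T\ve<0$ whenever $\vd'\ne\vd$. The copies of the other blocks are
orthogonal to $\vv$. Deleting the $k$ copies of $\vd$ thus leaves a family in the
half-space $\{\vx:\vv^\T\vx\le0\}$, which is not a PSS of $\LL$. So deleting any
one of these copies leaves a family that is not a P$k$SS.

The last assertion follows from (ii) within a block, and from orthogonality
between blocks.
\end{proof}

The case $s=1$ gives~\cite[Theorem~4.3]{HJKR}, and the case $\LL=\R^n$
gives~\cite[Corollary~4.1]{HJKR}. The value of the lower bound is
given by~\eqref{eq:cm}.

\subsection{Choosing the separating vectors and the rotations}
\label{subsec:hyp}

Separating vectors need no new construction, as~\eqref{eq:table} already provides
them. This choice turns out to be the best one.

\begin{proposition}
\label{prop:best}
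Let $\D$ be a minimal positive basis of $\LL$. The vectors
$\vv_\vd=-\vw_\vd/\|\vw_\vd\|$ are separating, with threshold
$\sqrt{1-\cm(\D)^2}$. No choice of separating vectors has a smaller threshold.
\end{proposition}
\begin{proof}
Every threshold equals $\sqrt{1-\sigma^2}$, where
$\sigma=\min_{\vd,\vd'}|\vv_\vd^\T\vd'|>0$. Let $r=\max_\vd\|\vw_\vd\|$, so that
$\cm(\D)=1/r$ by Theorem~\ref{thm:cm}. From~\eqref{eq:relation} we get
$\lambda_\vd=\|\sum_{\vd'\ne\vd}\lambda_{\vd'}\vd'\|\le1-\lambda_\vd$.
By~\eqref{eq:table}, it follows that $-\vw_\vd^\T\vd\ge1$, while
$-\vw_\vd^\T\vd'=-1$ for $\vd'\ne\vd$. The stated vectors are thus separating,
with $\sigma=1/r$.

Now take any separating vectors. Let $\vw$ be a longest vector among the
$\vw_\vd$, and write $\vw=\sum_{\vd'}\alpha_{\vd'}\vd'$ with
$\alpha_{\vd'}\ge0$. After subtracting a multiple of~\eqref{eq:relation}, we may
also assume that $\alpha_\vd=0$ for some $\vd$. Then~\eqref{eq:table}
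and~\eqref{eq:sep} give
\[
  \sigma r^2=\sigma\sum_{\vd'}\alpha_{\vd'}\vw^\T\vd'
  \le\sigma\sum_{\vd'}\alpha_{\vd'}\le-\vv_\vd^\T\vw\le r ,
\]
so $\sigma\le1/r$.
\end{proof}

With this choice, condition (iii) says that each vector of $\D_i$ moves by an
angle less than $\arcsin\cm(\D_i)$, where the cosine measure is taken in $\LL_i$.
Suitable rotations can then be written down.

\begin{corollary}
\label{cor:explicit}
Suppose that $\dim(\LL_i)\ge2$, and let $\mathbb{P}\subset\LL_i$ be a
two-dimensional subspace containing $\vw_\vd$ for some $\vd\in\D_i$. Let
$\Rm_i^{(j)}$ turn $\mathbb{P}$ by the angle $\theta_j$ and fix
$\mathbb{P}^\perp$ pointwise, where $\theta_1,\dots,\theta_k$ are distinct and
$|\theta_j|<\arcsin\cm(\D_i)$. Then (i), (ii) and (iii) hold for the block $\D_i$
with the separating vectors of Proposition~\ref{prop:best}.
\end{corollary}
\begin{proof}
Condition (i) holds since $\LL_i^\perp\subset\mathbb{P}^\perp$, and (iii) since
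$\vx^\T\Rm_i^{(j)}\vx\ge\cos\theta_j>\rho_i$ for every unit vector $\vx$. No
element of $\D_i$ is orthogonal to $\vw_\vd$, so each has a nonzero component in
$\mathbb{P}$ and its $k$ copies are distinct. Copies of different elements are
distinct because, by~\eqref{eq:key}, a separating vector has dot products of
opposite signs with them.
\end{proof}

Finally, we justify the correction announced in the introduction:
condition~\eqref{eq:sep} cannot be restricted to one triangle of index pairs.

\begin{example}
\label{ex:index}
\upshape
Let $\mathbf{z}(\theta)$ be the unit vector of $\R^2$ with polar angle $\theta$,
in degrees. Take the minimal positive basis
$(\vd_1,\vd_2,\vd_3)=(\mathbf{z}(0),\mathbf{z}(200),\mathbf{z}(100))$ and the
vectors $(\vv_1,\vv_2,\vv_3)=(\mathbf{z}(330),\mathbf{z}(230),\mathbf{z}(150))$.
The angle between $\vd_i$ and $\vv_j$ is the entry $(i,j)$ of
\[
  \begin{bmatrix}30&130&150\\130&30&50\\130&130&50\end{bmatrix}.
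\]
Thus $\vd_i^\T\vv_i>0$ for all $i$ and $\vd_i^\T\vv_j<0$ for $j<i$, as printed
in~\cite[Lemma~4.3]{HJKR}. The formula for the threshold gives
$\rho=\sin50^\circ=\cos40^\circ$, so the two rotations by $\pm30^\circ$ satisfy
(i) and (iii). They produce the polar angles $30,70,130,170,230,330$, so (ii)
holds too.

After $\mathbf{z}(70)$ is deleted, the gaps between consecutive vectors are
$100$, $40$, $60$, $100$ and $60$ degrees. One further deletion leaves no gap
above $160^\circ$, and hence leaves a PSS. The six vectors therefore do not form
a positive $2$-basis.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conc}

The rotation theorem of~\cite{HJKR} reduces to the sign
inequality~\eqref{eq:key}, and the value of its guarantee to the identity in
Lemma~\ref{lem:bary}. The same vectors $\vw_\vd$ determine the cosine measure,
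the best separating vectors and explicit admissible rotations, so the whole
construction needs only one linear system per element of the OSPB. Both arguments
use the orthogonality of the blocks, and it would be interesting to find equally
direct ones for arbitrary positive bases.

\end{document}
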